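# The Cost of Partial Path Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial path consistency (PPC) requires each pair of values allowed by a binary constraint to have a support along every walk that joins its two variables in the constraint graph. Lecoutre, Cardon and Vion placed PPC strictly between conservative path consistency and conservative dual consistency, both of which can be enforced in polynomial time. We determine, on every constraint graph, the cost of enforcing exactly strong PPC by monotone (Horn) propagation rules. If the graph has $n$ vertices and $h$ chordless cycles, a rule system of size $O((h+1)n^2d^3)$ suffices for domains of size $d$. Conversely, for every $\varepsilon\in(0,1)$ and every graph, size $h^{1-\varepsilon}/n^{O(1/\varepsilon)}$ is necessary for domains of size $n^{O(1/\varepsilon)}$. This bound uses no complexity assumption. It holds even if the rules only have to distinguish networks that are already consistent from networks that are wiped out. We also show that the size of such systems must depend exponentially on $d$ in the worst case. For unrestricted algorithms, deciding whether strong PPC wipes out a network is NP-complete, already on constraint graphs of treewidth two.

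## 1. Introduction

A constraint solver simplifies a *constraint network* (CN) by deleting values and tuples that fail some local test. *Second-order consistencies* are the tests that delete pairs of values. The classical one, path consistency (Montanari, 1974), may create a constraint between any two variables. This has led to *conservative* consistencies, which only tighten the constraints already present.

Three of them concern us here. *Conservative path consistency* (CPC, Debruyne, 1999) tests an allowed pair on the triangles of the constraint graph. *Partial path consistency* (PPC, Bliek & Sam-Haroud, 1999) tests it on all walks between its two variables. *Conservative dual consistency* (CDC) assigns one of the two values and enforces arc consistency. Lecoutre, Cardon, and Vion (2011) compare these properties on arbitrary constraint graphs. They prove that CDC is strictly stronger than PPC, which is strictly stronger than CPC. The same holds for the strong variants sCDC, sPPC and sCPC, which add arc consistency (their Propositions 13, 17 and 22).

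Both ends of this chain have polynomial algorithms. For the middle, they recall the result of Bliek and Sam-Haroud that triangles suffice when the graph is triangulated. Triangulating a graph, however, adds constraints and changes the property being enforced. This leaves two questions. How far beyond triangulated graphs can PPC be enforced efficiently? And could some efficient weakening of CDC, or strengthening of CPC, turn one of the strict comparisons into an equivalence?

We answer both for propagation by Horn rules, with arbitrary auxiliary atoms and cyclic dependencies. In this model sCPC and sCDC have polynomial cost. Let $h(G)$ be the number of chordless cycles of a graph $G$ with $n$ vertices. All our results concern binary CNs.

1. On *every* graph $G$, the least size of a rule system for sPPC lies between $h(G)^{1-\varepsilon}$ and $h(G)+1$, up to factors polynomial in $n$ and in the domain size $d$, once $d$ exceeds a polynomial in $n$. The polynomials depend only on $\varepsilon$ (Propositions 2 and 8). Hence a class of graphs has polynomial rule systems iff its graphs have polynomially many chordless cycles.
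2. Rule systems of size $4^d\,\mathrm{poly}(n,d)$ always exist, and size $2^{(1-\varepsilon)d}$ is needed on some graphs with $\mathrm{poly}(d)$ vertices (Propositions 3 and 9).
3. Deciding whether sPPC wipes out a CN is NP-complete. For classes with superpolynomially many chordless cycles at all large sizes, a polynomial algorithm of any kind would give circuits of fixed polynomial size for every $k$-clique problem (Propositions 10 and 11).

The lower bounds already apply to telling sPPC-consistent CNs from CNs that sPPC wipes out. They do not apply to procedures, such as sCDC, that may reject an sPPC-consistent CN. They show that this extra filtering is what makes sCDC tractable.

We know of no earlier hardness result for PPC. The closest is that of Sontag, Choe, and Li (2012), who prove that finding the most frustrated cycle of a weighted graphical model is NP-hard. Their result holds with three values per variable, where PPC is polynomial, and it is not a bound for each graph. Berkholz (2013, 2014) proves lower bounds for $k$-consistency, which is not conservative and is polynomial for fixed $k$. Asking for bounds on every class of graphs follows Grohe (2007) and Marx (2010), who did so for satisfiability. Measuring propagation by monotone complexity follows Bessiere, Katsirelos, Narodytska, and Walsh (2009).

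Several of our tools are borrowed. Proposition 7 adapts Razborov's (1985) approximation method, as applied to polynomials by Andreev (1985) and by Alon and Boppana (1987). That the method extends to cyclic circuits is known (Nakayama & Maruoka, 1995; Cavalar & Oliveira, 2025). Random linear hashing is standard (Valiant & Vazirani, 1986), and so is the use of nondeterministic runs to detect a failed test (Stockmeyer & Meyer, 1973). The new ingredient is the construction of Section 4. It makes the chordless cycles of an arbitrary graph act as the witnesses of a search problem, so that a single witness turns a consistent CN into one that is wiped out.

Section 2 fixes the definitions and Section 3 gives the upper bounds. Section 4 builds the hard networks, from which Section 5 derives the lower bounds.

## 2. Technical Background

### 2.1 Constraint Networks

All CNs in this paper are binary, and graphs are simple. A CN *on* a graph $G$ has one variable $v$ per vertex, with a finite domain $\mathrm{dom}(v)$, and one constraint per edge $uv$. The pairs *allowed* by this constraint form the relation $\mathrm{rel}(u,v)\subseteq\mathrm{dom}(u)\times\mathrm{dom}(v)$, whose converse is $\mathrm{rel}(v,u)$. We write $n$ and $e$ for the numbers of vertices and edges, and $d$ for a bound on the domain sizes. A *subnetwork* is obtained by shrinking domains and relations, the graph being unchanged.

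A cycle is *chordless* if it is an induced subgraph. Triangles are chordless, and they are counted in $h(G)$.

### 2.2 Consistencies

A CN is *arc-consistent* if, for each edge $uv$, each value of $u$ or $v$ belongs to an allowed pair on $uv$. A *support* on a walk $\pi=\langle v_0,\dots,v_k\rangle$ is a sequence of values $(a_0,\dots,a_k)$ such that $(a_i,a_{i+1})\in\mathrm{rel}(v_i,v_{i+1})$ for all $i<k$. A variable that occurs several times may take different values. The end pairs $(a_0,a_k)$ of the supports form the relation $\mathrm{rel}(\pi)$. The walk is a *closed graph-path* if $v_0v_k$ is an edge, and it is then *consistent* if $\mathrm{rel}(v_0,v_k)\subseteq\mathrm{rel}(\pi)$.

**Definition 1** (Partial Path Consistency; Lecoutre et al., 2011, Definitions 5 and 11). *A CN is* PPC-consistent *if all its closed graph-paths are consistent. It is* sPPC-consistent *if it is also arc-consistent.*

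A union of sPPC-consistent subnetworks is sPPC-consistent. So each CN has a greatest one, its *closure*, and to *enforce* sPPC is to compute it. We say that sPPC *wipes out* the CN if the closure has an empty domain.

### 2.3 Rule Systems

**Definition 2** (Rule System). *A* rule system *has a finite set of atoms, among which are some* inputs *and one* goal, *and a set of rules $A_1\wedge\dots\wedge A_k\to B$ with $0\le k\le2$. Its* size *is the total number of atoms and rules. From a set of inputs, it* derives *the least superset that is closed under the rules.*

A rule whose premise is a formula of length $t$ over $\wedge$ and $\vee$ can be simulated in size $O(t)$. The derived atoms can be computed in linear time (Dowling & Gallier, 1984).

A rule system *for* $(G,d)$ has an input $\mathrm{No}(u,a,v,b)=\mathrm{No}(v,b,u,a)$ for each edge $uv$ and all $a,b\in\{1,\dots,d\}$. It is run on CNs on $G$ whose domains are non-empty subsets of $\{1,\dots,d\}$. Such a CN is presented by the inputs with $(a,b)\notin\mathrm{rel}(u,v)$.

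**Definition 3** (Exact and Separating Systems). *A rule system for $(G,d)$ is* exact *if it derives its goal precisely on the CNs that sPPC wipes out. It is* separating *if it derives its goal on all these CNs and on no sPPC-consistent CN.*

Every exact system is separating. A system may depend on $G$ and $d$ in any way, so preprocessing of the graph is free.

We use two published results. A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its *core*.

**Theorem 1.** (Erdős & Rado, 1960) *For $\rho\ge2$, a family of more than $s!(\rho-1)^s$ sets of size at most $s$ contains a sunflower with $\rho$ members.*

**Theorem 2.** (Uno & Satoh, 2014) *The chordless cycles of a graph can be listed with polynomial delay.*

## 3. Two Algorithms to Enforce sPPC

Call a chordless cycle *consistent* if each allowed pair on one of its edges extends to an instantiation of the cycle that satisfies all its edges. Our starting point extends the result of Bliek and Sam-Haroud (1999) to all graphs.

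**Proposition 1.** *An arc-consistent CN is PPC-consistent iff all its chordless cycles are consistent.*

*Proof.* Necessity is clear. For sufficiency, we show by induction on $k$ that each closed graph-path $\pi=\langle v_0,\dots,v_k\rangle$ is consistent. The case $k=1$ is trivial. For $k\ge2$ there are three cases.

(a) Some $v_iv_j$ is an edge, with $j\ge i+2$ and $(i,j)\ne(0,k)$. By induction, $\langle v_i,\dots,v_j\rangle$ is consistent. Replacing it by the edge gives a shorter closed graph-path $\pi'$ with $\mathrm{rel}(\pi')\subseteq\mathrm{rel}(\pi)$, and $\pi'$ is consistent by induction.

(b) Some $v_i$ equals $v_{i+2}$. Deleting $v_{i+1}$ and $v_{i+2}$ gives a shorter closed graph-path $\pi'$. Arc consistency yields $\mathrm{rel}(\pi')\subseteq\mathrm{rel}(\pi)$, and we conclude in the same way.

(c) Neither case applies. If $v_i=v_j$ with $j\ge i+3$, then the edge $v_iv_{j-1}$ would fall under (a). So the vertices of $\pi$ are distinct and form a chordless cycle, which is consistent by assumption. □

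**Proposition 2.** *For all $G$ and $d$, there is an exact rule system of size $O((h(G)+1)n^2d^3)$. Moreover, sPPC can be enforced in time $(h(G)+1)\,\mathrm{poly}(n,d)$.*

*Proof.* Arc consistency and wipe-out are expressed by the following rules, for each edge $uv$ in both directions:

$$\bigwedge_b\mathrm{No}(u,a,v,b)\to\mathrm{Out}(u,a),\qquad \mathrm{Out}(u,a)\to\mathrm{No}(u,a,v,b),\qquad \bigwedge_a\mathrm{Out}(u,a)\to\mathrm{goal}.$$

For each chordless cycle and each of its edges $v_0v_k$, let $\pi=\langle v_0,\dots,v_k\rangle$ be the rest of the cycle. An atom $N_\pi(a,i,b)$ says that $(a,b)$ has no support on $\langle v_0,\dots,v_i\rangle$. We identify $N_\pi(a,1,b)$ with $\mathrm{No}(v_0,a,v_1,b)$ and add the rules

$$\bigwedge_c\bigl(N_\pi(a,i,c)\vee\mathrm{No}(v_i,c,v_{i+1},b)\bigr)\to N_\pi(a,i+1,b),\qquad N_\pi(a,k,b)\to\mathrm{No}(v_0,a,v_k,b).$$

By induction, every derived atom is true of the closure. The values and pairs that are not deleted form an sPPC-consistent subnetwork by Proposition 1, so they form the closure. Each $\pi$ contributes $O(nd^3)$ to the size. The time bound follows from Theorem 2. □

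Keeping only the triangles gives a polynomial rule system for sCPC. For sCDC, make one copy of the arc consistency rules for each value $(u,a)$. Feed it the atoms $\mathrm{No}$ and the facts that the other values of $u$ are out. For each neighbour $v$ of $u$, let its atom $\mathrm{Out}(v,b)$ imply $\mathrm{No}(u,a,v,b)$. This system is polynomial too.

A second algorithm is efficient when the domains are small.

**Proposition 3.** *For all $G$ and $d$, there is an exact rule system of size $4^d\,\mathrm{poly}(n,d)$, and it can be built within the same time bound.*

*Proof.* Keep the arc consistency rules. For $X\subseteq\{1,\dots,d\}$, an atom $R(u,a,v,X)$ says that, on some walk from $u$ to $v$, every support that starts with $a$ ends in $X$. Each $R(u,a,u,\{a\})$ is a fact. For each edge $vv'$ and all $X,Y$, add

$$R(u,a,v,X)\wedge\bigwedge_{b\in X,\ b'\notin Y}\mathrm{No}(v,b,v',b')\to R(u,a,v',Y).$$

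When $uv$ is an edge and $b\notin X$, add $R(u,a,v,X)\to\mathrm{No}(u,a,v,b)$. Every derived atom is true of the closure. At the fixed point, for each walk from $u$ to $v$, the atom $R(u,a,v,X)$ is derived with $X$ the exact set of values reached from $a$ in the remaining subnetwork. That subnetwork is therefore sPPC-consistent. □

## 4. Hard Networks on an Arbitrary Graph

### 4.1 Forks and Routes

We first locate many chordless cycles that share two consecutive edges.

**Definition 4** (Fork). *Let $\ell$ and $r$ be distinct non-adjacent neighbours of a vertex $x$. Let $W$ be the set of the other neighbours of $x$, and $U$ the set of vertices distinct from $x$ and not adjacent to it. The triple $(x,\ell,r)$ is a* fork *if, for some $w\in W$, a connected component $K$ of $G[U]$ contains a neighbour of each of $\ell$, $r$ and $w$. A* route *is an induced path from $\ell$ to $r$ whose inner vertices are in $U$.*

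Adding $x$ to a route gives a chordless cycle. Every chordless cycle containing $x$, $\ell$ and $r$ arises in this way.

**Proposition 4.** *If $h(G)\ge2n^3$, then $G$ has a fork with at least $h(G)/n^4$ routes.*

*Proof.* Write each chordless cycle as a sequence of distinct vertices, with any start and direction. Some family of at least $h(G)/n^3\ge2$ sequences agree on their first three vertices. Let $v_1,\dots,v_i$, with $i\ge3$, be their longest common prefix. No sequence of the family stops at $v_i$, since $v_1v_i$ would be a chord of the others. So at least two different vertices occur in position $i+1$. Let $r$ be the most frequent and $w$ another one, and put $x=v_i$ and $\ell=v_{i-1}$.

These cycles have length at least 4, so $\ell$ and $r$ are not adjacent. Remove from any of them $x$ and its two neighbours on the cycle. What remains is a path of $G[U]$ that contains $v_{i-2}$ and is adjacent to both removed neighbours. Hence the component of $v_{i-2}$ can serve as $K$. At least $h(G)/n^4$ of the cycles continue with $r$, and they give distinct routes. □

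For the rest of Section 4, fix a fork with $M$ routes and put $H=G[U\cup\{\ell,r\}]$. Let $F$ be a finite vector space over $\mathbb F_2$ and $J$ a non-empty finite set. A *labelling* $\lambda$ gives each edge of $H$ a vector of $F^J$. The label $\lambda(\pi)$ of a route is the sum of the labels of its edges.

**Proposition 5.** *Let $\mathcal C$ be an $\mathbb F_2$-subspace of $F^J$, and draw the edge labels uniformly and independently from $\mathcal C$. For each $g\in\mathcal C$, the probability that no route has label $g$ is at most $|\mathcal C|/M$.*

*Proof.* The edge sets of two routes are distinct and non-empty, so their indicator vectors are linearly independent over $\mathbb F_2$. The route labels are thus uniform and pairwise independent. The number of routes with label $g$ has mean $M/|\mathcal C|$, and its variance is at most its mean. Apply Chebyshev's inequality. □

### 4.2 The Construction

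Fix a labelling $\lambda$ and a set $Z\subseteq J\times F$. A vector $g\in F^J$ is *blocked* if $(j,g_j)\in Z$ for all $j\in J$. A route is blocked if its label is. We build a CN $P_Z$ on $G$ in three steps.

**Step 1: testing a route.** The CN $T$ on $H$ has domain $\{1\}$ at $\ell$ and $r$, and domain $J\times F$ at each vertex of $U$. For $u,v\in U$, $j\in J$ and $t\in F$, it allows:

- on an edge $\ell v$, the pair $\bigl(1,(j,\lambda(\ell v)_j)\bigr)$;
- on an edge $uv$, the pair $\bigl((j,t),(j,t+\lambda(uv)_j)\bigr)$;
- on an edge $vr$, the pair $\bigl((j,t),1\bigr)$, provided that $(j,t+\lambda(vr)_j)\notin Z$.

The second relation is symmetric because $t+t=0$ in $F$. A support on a route chooses $j$ and adds up the $j$th coordinates of the labels. So, in $T$, we have $(1,1)\in\mathrm{rel}(\pi)$ iff the route $\pi$ is not blocked.

**Step 2: giving each pair a solution.** For each edge of $H$ and each pair $p$ that $T$ allows on it, we define an instantiation of $H$ called the *thread* of $p$. It agrees with $p$ on the two ends of the edge. It gives a new value $[p]$, used by no other thread, to every other vertex of $U$. It gives $0$ to whichever of $\ell$ and $r$ is not an end of the edge. As $\ell$ and $r$ are not adjacent, no thread gives $1$ to both. Let $Q$ be the CN on $H$ whose values and allowed pairs are those that occur in threads.

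**Observation 1.** *In $Q$, we have $(1,1)\in\mathrm{rel}(\pi)$ iff the route $\pi$ is not blocked.*

*Proof.* The allowed pairs of $Q$ made of two values of $T$ are exactly the allowed pairs of $T$. It therefore suffices to show that a support of $(1,1)$ on $\pi$ uses no value $[p]$.

Otherwise, take a maximal run of consecutive vertices with value $[p]$, and let $u$ and $v$ be the vertices just before and after it. Only the thread of $p$ uses $[p]$, so the support agrees with this thread at $u$ and $v$. These two values are neither $[p]$ nor $0$. Hence $u$ and $v$ are the ends of the edge of $p$. This edge is a chord of $\pi$, a contradiction. □

**Step 3: turning a blocked route into a wipe-out.** An ordered triple of distinct elements of $\mathbb Z_5$ is *narrow* if its underlying set has the form $\{i-1,i,i+1\}$, and *wide* otherwise. There are 30 triples of each kind. Any two distinct elements belong to a narrow triple and to a wide one, in any prescribed positions. Indeed, $\{0,1\}$ is completed by 2 and by 3, the set $\{0,2\}$ is completed by 1 and by 3, and the other cases are translates.

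For each narrow triple $(a,b,c)$, make a copy of $Q$ whose values at vertices of $U$ are *tagged* with the triple. At $\ell$, rename $0$ as $a$ and $1$ as $b$. At $r$, rename $0$ as $c$ and $1$ as $b$.

The *type* of a thread of a copy is the pair of its values at $\ell$ and $r$. These two values always differ. The copy for $(a,b,c)$ has a thread of type $(b,c)$, coming from any allowed pair of $T$ on an edge at $\ell$. So every pair of distinct elements is the type of some thread, whatever $Z$ is.

A *long thread* is an instantiation of $G-x$ obtained as follows. Take a wide triple $(a,b,c)$, and a thread of any copy whose type is $(a,b)$ or $(b,c)$. Extend the thread by giving the value $(a,b,c)$ to every vertex of $W$. Each thread extends to a long thread, and each wide triple occurs with both of its types.

The CN $P_Z$ is now defined by the following conditions.

- On $G-x$, the values and allowed pairs are those that occur in long threads.
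- The domain of $x$ is $\mathbb Z_5\times\mathbb Z_5$. A value of $x$ is compatible only with its first coordinate at $\ell$, and only with its second coordinate at $r$.
- A value $(a,b,c)$ at a vertex of $W$ is compatible with exactly two values of $x$, namely $(a,c)$ and $(b,b)$.

On $H$, this CN is the union of the 30 copies of $Q$. It can be built in time polynomial in $n$, $|J|$ and $|F|$.

### 4.3 Properties of the Construction

**Proposition 6.** *The CN $P_Z$ is arc-consistent, and its domains are non-empty and of size at most $30e|J||F|$. Moreover:*

*(a) if no route is blocked, then $P_Z$ is sPPC-consistent;*

*(b) if some route is blocked, then sPPC wipes out $P_Z$;*

*(c) $P_Z$ is a subnetwork of $P_\emptyset$. Each pair allowed in $P_\emptyset$ is either allowed for all $Z$, or missing exactly when $Z$ includes some fixed set.*

*Proof.* There are at most $e|J||F|$ threads in $Q$, which bounds the domains. On $G-x$, arc consistency follows from the long threads. On the edges $x\ell$ and $xr$ it holds because $\ell$ and $r$ have domain $\mathbb Z_5$. On the other edges at $x$, every value of $x$ has the form $(a,c)$ or $(b,b)$ for some wide triple $(a,b,c)$, and every wide triple is a value on $W$.

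(a) By Proposition 1, it suffices to show that each chordless cycle $C$ is consistent.

*Case 1: $C$ avoids $x$.* Each allowed pair on $C$ lies in a long thread, which satisfies $C$.

*Case 2: $C$ contains $x$ and avoids $r$.* A long thread with triple $(a,b,c)$ gives $\ell$ the value $a$ or $b$. Extend it by $x=(a,c)$ or $x=(b,b)$, respectively. The result satisfies every constraint except possibly the one on $xr$.

Every allowed pair on an edge other than $xr$ occurs in such an extension. This is clear on $G-x$. It holds between $x$ and $W$ because each wide triple occurs with both of its types. In particular, every value of $x$ occurs, and it comes with its unique support at $\ell$. So $C$ is consistent.

*Case 3: $C$ contains $x$ and avoids $\ell$.* This is symmetric. A long thread gives $r$ the value $c$ or $b$, and we extend it by $x=(a,c)$ or $x=(b,b)$, respectively.

*Case 4: $C$ consists of $x$ and a route $\pi$.* A thread satisfies $C$ once $x$ is given its type. This covers all allowed pairs on $C$ except those in which $x$ has a value $(b,b)$. As $\pi$ is not blocked, Observation 1 gives a support of $(b,b)$ on $\pi$ in any copy whose triple has $b$ in the middle. This covers the remaining pairs.

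(b) Let $\pi$ be a blocked route, and suppose that $P'$ is an sPPC-consistent subnetwork with non-empty domains. An allowed pair on an edge of $G[U]$ never mixes two tags. An allowed pair on an edge of $H$ belongs to the copy named by its tag.

We first show that $x$ has no value $(b,b)$ in $P'$. Otherwise, by arc consistency, $P'$ allows $((b,b),b)$ on $xr$. Consider a support of this pair on the closed graph-path that goes from $x$ to $\ell$ and then follows $\pi$. It gives $b$ to both $\ell$ and $r$, and its part on $\pi$ lies in a single copy of $Q$. Within a copy, $\ell$ and $r$ have equal values only when both values are renamings of $1$. This contradicts Observation 1.

Now let $w$ and $K$ be as in Definition 4, and let $v\in K$ be a neighbour of $w$. Take a pair allowed by $P'$ on $wv$. It consists of a wide triple $(a,b,c)$ and a value tagged with a narrow triple $(a',b',c')$. We locate each of $a$, $b$ and $c$.

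- The pair lies in a long thread, so the copy for $(a',b',c')$ has a thread of type $(a,b)$ or $(b,c)$. Hence $b\in\{a',b',c'\}$.
- There is a closed graph-path $\langle w,x,\ell,\dots,v\rangle$ whose vertices after $\ell$ are in $K$. A support of our pair in $P'$ must use $x=(a,c)$, since $(b,b)$ is absent. It then gives $a$ to $\ell$, and all later values have the tag $(a',b',c')$. Hence $a\in\{a',b'\}$.
- The same argument through $r$ gives $c\in\{b',c'\}$.

A wide triple and a narrow triple thus have the same underlying set, which is impossible.

(c) The constraints at $x$ do not depend on $Z$. By Step 1, each long thread of $P_\emptyset$ is either always present, or absent exactly when one particular point belongs to $Z$. A pair on $G-x$ is missing iff all the long threads containing it are absent. □

## 5. Lower Bounds

### 5.1 Results on Every Constraint Graph

We need a version of the bound of Andreev (1985) and Alon and Boppana (1987). It must apply to cyclic rules and to any half of the polynomials, with a nearly optimal exponent. We give the proof in full. For a polynomial $g$ over a field $F$, let $\Gamma(g)=\{(j,g(j)):j\in F\}$.

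**Proposition 7.** *Let $F$ be a field with $q\ge2^{16}$ elements, and $s$ an integer with $1\le s\le q^{1/4}$. Let $\mathcal D$ contain at least half of the polynomials of degree less than $s$ over $F$, and no others. Suppose that a rule system has the points of $F^2$ as inputs, and derives its goal from $Z$ iff $\Gamma(g)\subseteq Z$ for some $g\in\mathcal D$. Then its size $S$ satisfies*

$$S\ge\frac12\left(\frac{q}{(4s)^4}\right)^s.$$

*Proof.* Put $\rho=16s$ and $\mu=(s\rho)^s=(4s)^{2s}$. Suppose for a contradiction that $S\mu^2<q^s/2$.

A *term* is a subset of $F^2$ with at most $s$ points. There are at most $q^{3s}$ terms. We attach a family $\mathcal X(A)$ of terms to each atom $A$. Initially, each input $z$ has the single term $\{z\}$ and the other families are empty. We apply the following steps as long as they add a new term.

- *Rule step.* For a rule $A_1\wedge\dots\wedge A_k\to B$ and terms $X_i\in\mathcal X(A_i)$, add $\bigcup_iX_i$ to $\mathcal X(B)$ if it has at most $s$ points.
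- *Sunflower step.* If $\mathcal X(A)$ contains a sunflower with $\rho$ members, add its core to $\mathcal X(A)$.

There are at most $Sq^{3s}$ steps. At the end, the minimal members of a family contain no sunflower with $\rho$ members. By Theorem 1, there are at most $\mu$ of them. Say that a set *activates* $A$ if it includes a member of $\mathcal X(A)$.

*The goal has a term.* Suppose that $\Gamma(g)$, with $g\in\mathcal D$, activates the premises of a rule but not its conclusion. Then the rule has two premises, and $\Gamma(g)$ includes a minimal term of each, whose union has more than $s$ points. These points determine $g$. So this happens for at most $\mu^2$ polynomials per rule.

As $S\mu^2<|\mathcal D|$, there is some $g\in\mathcal D$ for which it happens at no rule. Then $\Gamma(g)$ activates every atom derived from it, including the goal. Let $X_0$ be a term of the goal.

*The system accepts a wrong input.* Form $Z$ by omitting each point of $F^2$ independently with probability $q^{-1/2}$. A given set of at most $s$ points fails to be included in $Z$ with probability at most $sq^{-1/2}\le q^{-1/4}\le1/16$. Consider three bad events.

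1. $X_0\not\subseteq Z$. This has probability at most $1/16$.
2. $\Gamma(g)\subseteq Z$ for some $g\in\mathcal D$. This has probability at most $q^s\exp(-\sqrt q)\le\exp\bigl(q^{1/4}(\ln q-q^{1/4})\bigr)<1/16$.
3. For some sunflower step, $Z$ includes the core but none of the $\rho$ members. The members are disjoint outside the core, so for one step the probability is at most $q^{-\rho/4}=q^{-4s}$. Over all steps it is at most $Sq^{-s}<1/2$.

Some $Z$ avoids all three events. By induction on the steps, every atom that this $Z$ activates is derived from it. So the goal is derived, although $Z$ includes no $\Gamma(g)$ with $g\in\mathcal D$. This is the required contradiction. □

We can now prove our main result, which says that Proposition 2 is nearly optimal on each graph.

**Proposition 8.** *For every $\varepsilon\in(0,1)$ there is a constant $\kappa=O(1/\varepsilon)$ with the following property. For every graph $G$ with $n\ge2$ vertices and every $d\ge n^\kappa$, every separating rule system for $(G,d)$ has size at least*

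$$h(G)^{1-\varepsilon}/n^\kappa.$$

*Proof.* Let $q$ be the least power of 2 that is at least $(4n)^{4/\varepsilon}$, so that $q=n^{O(1/\varepsilon)}$. If $h(G)<2qn^4$, the claimed bound is at most 1 for a suitable $\kappa$. Assume otherwise. Then $n\ge4$, so $q\ge2^{16}$. Proposition 4 gives a fork with $M\ge h(G)/n^4\ge2q$ routes.

Let $s$ be the largest integer with $2q^s\le M$. Since $M\le2^n$, we have $1\le s\le n$, and therefore $(4s)^4\le q^\varepsilon$. Take $J=F=\mathbb F_q$. Let $\mathcal C\subseteq F^J$ consist of the polynomials of degree less than $s$, identified with their vectors of values. By Proposition 5 and averaging, there is a labelling by vectors of $\mathcal C$ whose set $\mathcal D$ of route labels contains at least half of $\mathcal C$. Some route is then blocked iff $\Gamma(g)\subseteq Z$ for some $g\in\mathcal D$.

The domains of $P_\emptyset$ have at most $30eq^2$ values, which is at most $d$ for a suitable $\kappa$. Number them once and for all. Take a separating system of size $S$. By Proposition 6(c), each of its inputs is, as a function of $Z$, a constant or a conjunction of points of $F^2$. Adding rules for these functions gives a system of size $O(q^2S)$ whose inputs are the points of $F^2$.

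By Proposition 6(a) and (b), this system derives its goal iff some route is blocked. Proposition 7 shows that its size is at least

$$\frac12\,q^{(1-\varepsilon)s}\ \ge\ \frac12\left(\frac{M}{2q}\right)^{1-\varepsilon}\ \ge\ \frac12\left(\frac{h(G)}{2qn^4}\right)^{1-\varepsilon}.$$

As $q=n^{O(1/\varepsilon)}$, the bound on $S$ follows. □

**Corollary 1.** *For any class of graphs, the following are equivalent:*

*(a) $h(G)$ is bounded on the class by a polynomial in $n$;*

*(b) the class has exact rule systems of size polynomial in $n$ and $d$;*

*(c) the class has separating rule systems of size polynomial in $n$ and $d$.*

*Proof.* Proposition 2 shows that (a) implies (b), and (b) trivially implies (c). To obtain (a) from (c), apply Proposition 8 with $\varepsilon=1/2$ and $d=\lceil n^\kappa\rceil$. □

Outside these classes, any polynomial family of rule systems either rejects some sPPC-consistent CN or misses some CN that sPPC wipes out. So no such family can replace sCDC or sCPC and make the comparison with sPPC an equivalence.

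### 5.2 Results on the Domain Size

The exponential factor of Proposition 3 cannot be avoided either. Here we choose the graph, and store a polynomial in the set of values reached along a path.

**Proposition 9.** *For every $\varepsilon\in(0,1)$ and infinitely many $d$, there is a graph $G$ with $d^{O(1/\varepsilon)}$ vertices such that every separating rule system for $(G,d)$ has size at least $2^{(1-\varepsilon)d}$.*

*Proof.* Let $s$ be large, let $q$ be the least power of 2 that is at least $(4s)^{8/\varepsilon}$, and let $F=\mathbb F_q$ and $Z\subseteq F^2$. Take the least $\beta$ with $\binom{\beta}{\lfloor\beta/2\rfloor}\ge q$, so that $\beta=(1+o(1))\log_2q$.

Take disjoint sets $B_0,\dots,B_s$ of size $\beta$, called *registers*. In each $B_i$, encode the elements $t\in F$ by distinct subsets $B_i(t)$ of size $\lfloor\beta/2\rfloor$. Let $D$ consist of all register elements and two further values $a$ and $b$.

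*Instructions.* An instruction is a relation on $D$, obtained from the identity by some of the following changes.

- *Write $t$ in register $i$:* remove the identity pairs on $B_i$ and add $\{a\}\times B_i(t)$.
- *Expect $t$ in register $i$:* add $(B_i\setminus B_i(t))\times\{b\}$.
- *Test the point $z$:* add $(a,b)$ unless $z\in Z$.

Apply a sequence of instructions to $\{a\}$, writing each register before anything is expected in it. The current image contains $a$, and it meets each written register in the code last written there. No code includes another. So $b$ enters the image, and stays there, exactly when an expectation is wrong or a tested point is outside $Z$.

Our program is a sequence of *stages*, each offering a choice of instructions. For $i=1,\dots,s$, stage $i$ writes any element in register $i$. Then, for each $j\in F$, we append:

- a stage that writes 0 in register 0;
- for $i=1,\dots,s$, a stage that chooses $t$ and $t'$, expects them in registers 0 and $i$, and writes $tj+t'$ in register 0;
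- a stage that chooses $t$, expects it in register 0, and tests $(j,t)$.

By Horner's rule, some choice of instructions avoids $b$ iff $\Gamma(g)\subseteq Z$ for some polynomial $g$ of degree less than $s$.

*The network.* Take variables $u_0,\dots,u_L$, where $L$ is the number of stages. For each instruction of stage $i$, add a variable $v$, an arc $u_{i-1}\to v$ carrying the instruction, and an arc $v\to u_i$ carrying the identity on $D$. Add an arc $u_0\to u_L$ carrying $\{(a,b)\}$. All domains are $D\cup\{\mathsf{src},\mathsf{snk}\}$. Every arc also allows $(\mathsf{src},c)$ and $(c,\mathsf{snk})$ for every value $c$, which ensures arc consistency.

If a walk changes direction, the two edges at the change compose to the full relation, through $\mathsf{src}$ or $\mathsf{snk}$. By arc consistency, so does the whole walk. Up to reversal, the only other closed graph-paths of length at least 2 are the directed paths from $u_0$ to $u_L$. On them, the pairs $(\mathsf{src},c)$ and $(c,\mathsf{snk})$ always have supports, while a support of $(a,b)$ must stay in $D$. So the CN is sPPC-consistent if no choice of instructions avoids $b$. Otherwise its closure loses $(a,b)$.

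*The wipe-out.* Add three variables $y_1,y_2,y_3$ with domain $\{0,1,*\}$, forming a clique with $u_0$ and $u_L$. Between two of the $y_i$, forbid only $(0,0)$ and $(1,1)$. Make 0 and 1 compatible with all values of $u_0$ and $u_L$. Make $*$ compatible only with $a$ at $u_0$ and only with $b$ at $u_L$.

Arc consistency is preserved. The new chordless cycles are triangles of the clique, and they are consistent:

- In $y_1y_2y_3$, extend any pair by $*$.
- In a triangle with two of the $y_i$, extend by $a$, by $b$, or by a suitable value in $\{0,1\}$.
- In $u_0u_Ly_i$, use $(a,b,*)$ for the pairs containing $*$. For the others, combine an allowed pair of $u_0u_L$ with 0 or 1.

If $(a,b)$ is lost, so is every $*$. The triangle $y_1y_2y_3$ then asks for a 2-colouring, and the CN is wiped out.

This CN has $O(sq^3)=d^{O(1/\varepsilon)}$ variables, where $d=(s+1)\beta+4=(1+o(1))s\log_2q$. Each input atom is a constant or a single point of $F^2$. A separating system of size $S$ therefore yields a system of size $O(S+q^2)$ to which Proposition 7 applies. The size of the latter is at least $\frac12q^{(1-\varepsilon/2)s}=2^{(1-\varepsilon/2-o(1))d}$, which proves the claim for large $s$. □

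### 5.3 Results on Unrestricted Algorithms

The construction of Section 4 also encodes cliques. Let $G'$ be a graph with $N\ge2$ vertices, named by distinct elements of $\mathbb F_2^t$, where $t=\lceil\log_2N\rceil$. For $k\ge2$, put

$$J=\{(i,j):1\le i<j\le k\},\qquad F=\mathbb F_2^t\times\mathbb F_2^t,\qquad \mathcal C=\bigl\{((z_i,z_j))_{(i,j)\in J}:z_1,\dots,z_k\in\mathbb F_2^t\bigr\}.$$

Let $Z$ consist of the points $((i,j),(z,z'))$ such that $z$ and $z'$ name adjacent vertices of $G'$. The space $\mathcal C$ has dimension $kt$, and it contains a blocked vector iff $G'$ has a $k$-clique.

**Proposition 10.** *Deciding whether sPPC wipes out a CN is NP-complete, and deciding whether an arc-consistent CN is PPC-consistent is coNP-complete. Both problems remain hard on graphs of treewidth two, even if the CN is promised to be either sPPC-consistent or wiped out.*

*Proof.* By Proposition 1, a violation of PPC in an arc-consistent CN is certified by a pair and a chordless cycle. A wipe-out is certified by at most $nd+ed^2$ deletions, each justified by an edge or a chordless cycle. This gives membership.

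For hardness, we reduce from the clique problem. Let $G$ be a cycle of length $kt+2$ in which each edge is replaced by a *diamond*, that is, two parallel paths of length 2. This graph has treewidth two. Let $x$ be a vertex of the original cycle, and let $\ell$ and $r$ be neighbours of $x$ in different diamonds. Then $(x,\ell,r)$ is a fork, and a route chooses one side of each of the other $kt$ diamonds.

Label one edge of the $i$th of these diamonds with the $i$th vector of a basis of $\mathcal C$, and label all other edges with 0. The route labels are exactly the vectors of $\mathcal C$. By Proposition 6, $P_Z$ is wiped out if $G'$ has a $k$-clique, and is sPPC-consistent otherwise. □

For a class $\mathcal G$ of graphs, let $h_{\mathcal G}(N)$ be the maximum of $h(G)$ over its graphs with at most $N$ vertices. If $h_{\mathcal G}$ is polynomially bounded, then sPPC can be enforced on $\mathcal G$ in polynomial time by Proposition 2. The next result is a partial converse. Its conclusion is a non-uniform version of $\mathrm{FPT}=\mathrm{W}[1]$.

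**Proposition 11.** *Suppose that $\log h_{\mathcal G}(N)/\log N\to\infty$, and that a polynomial algorithm distinguishes sPPC-consistent CNs from wiped-out CNs on the graphs of $\mathcal G$. Then there is a constant $c$ such that, for every fixed $k$, the $k$-clique problem on $N$ vertices has Boolean circuits of size $O(N^c)$.*

*Proof.* Fix $k\ge2$, and note that $|\mathcal C|=2^{kt}\le(2N)^k$. For large $N$, some $G\in\mathcal G$ has at most $N$ vertices and at least $2(2N)^kN^4$ chordless cycles. By Proposition 4, it has a fork with at least $2|\mathcal C|$ routes.

Draw $kt+1$ independent labellings from $\mathcal C$. By Proposition 5, a given vector of $\mathcal C$ is a route label in none of them with probability at most $2^{-kt-1}$. So some choice of labellings covers all of $\mathcal C$.

Wire $G$, the fork and these labellings into the circuit. Given $G'$, the circuit builds the $kt+1$ networks $P_Z$ and runs the algorithm on each. By Proposition 6, one of them is wiped out iff $G'$ has a $k$-clique. The networks have at most $N$ variables and domains of size $O(k^2N^4)$. The circuit size is therefore polynomial in $N$ and $k$, with a degree that does not depend on $k$. □

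## 6. Conclusion

Among conservative second-order consistencies, weaker does not mean cheaper. PPC lies between two polynomial consistencies, yet enforcing its strong variant is NP-hard. For Horn propagation over polynomially large domains, the cost is nearly the number of chordless cycles, on every constraint graph. In that model, the tractability of PPC on triangulated graphs extends exactly to the classes with polynomially many chordless cycles. This supports the choice of CDC by Lecoutre et al. (2011): on any other class, polynomial rule systems that refute everything sPPC refutes must sometimes refute more.

Two gaps remain. For rule systems, the optimal base of the exponential dependence on $d$ lies between 2 and 4. For unrestricted algorithms, our evidence of hardness is conditional, and it does not exclude a running time of $h(G)^{1-\varepsilon}\,\mathrm{poly}(n,d)$.
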